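# High-Resolution Compressed Sensing with Black-Box Multi-Speed Diffusion Priors: The Universal Threshold $k\ln(en/k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-speed diffusion model noises different coordinates at different rates. We determine what this freedom is worth in compressed sensing, when the model accepts one noise level per pixel and is used as a black box. Consider all priors on $\mathbb R^n$ of at most unit power that can be quantized to resolution $\delta$ with $\delta^{-\rho n}$ codewords. The target error is $\delta^\alpha$ per pixel, and the noise levels in a query may differ by a factor of $\delta^{-\lambda}$. Put $k=n\min\{1,\rho/\min(\lambda,1-\alpha)\}$. For fixed exponents, large $n$ and small $\delta$, and for sensing matrices designed without knowledge of the prior or of $\delta$, the threshold for reliable recovery is $k\ln(en/k)+o(n)$ measurements. Above it, we give a decoder that is polynomial in $n$ and $1/\delta$ and tolerates a small constant $L^2$ score error per pixel. Below it, reliable recovery requires exponentially many score evaluations. In particular, a single-speed model needs $n-o(n)$ measurements on this class, whereas a multi-speed model comes within a factor $\ln(en/k)$ of exhaustive search.

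## 1 Introduction

Reconstructing a signal from incomplete observations requires a prior. Score-based diffusion models [2] are attractive priors because one trained model can be reused for many observation operators. The model is accessible only through its score, however, so what can be reconstructed efficiently depends on which scores it has learned.

Batzolis, Stanczuk, Schönlieb and Etmann [1] enlarged the available family of scores by introducing *multi-speed diffusion*. They used one speed for a target image and another for a condition, tuned the second by hand, and left the wider potential of the idea open. Later models accept a separate noise level for each modality or token [3, 4]. This raises two questions. Can a prior with several speeds solve inverse problems that an ordinary diffusion prior cannot? If so, how different must the speeds be?

We study these questions in compressed sensing, where the linear measurements may be designed. With unlimited computation, the number of measurements is governed by the dimension of the prior [5, 6]. Posterior sampling is nearly optimal [7], but it is intractable in general [8]. Efficient diffusion-based posterior samplers are known for log-concave [9] and sparse [10] priors.

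Spatial coupling reaches the information dimension in polynomial time when the coordinates are i.i.d. [11, 12]. For general signals one can iterate a denoiser [14] or a projection onto a codebook [13]. The guarantee in [13] needs a factor $\ln(1/\delta)$ more measurements than exhaustive search, so it becomes vacuous at high resolution. Its authors ask whether this loss is fundamental [13, Remark 5].

**We make three contributions.** All concern the regime in which the dimension of the prior is proportional to $n$ and the resolution is high.

1. We construct one random sensing matrix and a polynomial-time multi-speed decoder that recover signals from every prior of the given compressibility, using $k\ln(en/k)+o(n)$ measurements. No independence, sparsity, smoothness or log-concavity is assumed.
2. We prove a matching unconditional lower bound for black-box decoders, including the leading constant. It covers every matrix ensemble that does not depend on the prior or on the resolution.
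3. We obtain the exact dependence of this threshold on the speed ratio. With a single speed, no subexponential decoder saves a constant fraction of the measurements on the whole class, even if its matrix is tuned to the resolution.

## 2 Notation

- **Vectors.** Coordinates are called pixels. We write $x_S$ for the restriction of $x$ to $S\subset[n]$, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm.
- **Noise.** The letters $\xi$ and $\zeta$ denote standard Gaussian variables or vectors.
- **Exponents.** We fix $\rho,\alpha\in(0,1)$ and $\lambda\in[0,\infty]$, and set
$$w=\min(\lambda,1-\alpha),\qquad \kappa=\min(1,\rho/w),\qquad \ell=\ln(1/\delta),$$
with $\kappa=1$ if $w=0$. Constants may depend on $\rho,\alpha,\lambda$.
- **The threshold function.**
$$\Phi(\kappa)=\int_0^1\min(1,\kappa/s)\,ds=\kappa\ln(e/\kappa).$$
Thus $n\Phi(\kappa)=k\ln(en/k)$ for $k=\kappa n$.

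## 3 Methods

### 3.1 Background: multi-speed scores

Let $X\sim p$, and let each pixel follow a variance-exploding diffusion with its own coefficient. At any time the state has the form $Z=X+\sigma\odot\xi$ for some $\sigma\in(0,\infty)^n$. Write $p_\sigma$ for its density. By Tweedie's formula, the score is equivalent to the denoiser
$$D^*(z,\sigma)=\mathbb E[X\mid Z=z]=z+\sigma^2\odot\nabla\ln p_\sigma(z).$$

A *model* is a measurable map $D(z,\sigma)\in\mathbb R^n$. Unlike the networks of [1], which are trained along one curve of noise levels, it takes $\sigma$ as an input. It is *$\eta$-accurate* if
$$\mathbb E\,|D_i(Z,\sigma)-D_i^*(Z,\sigma)|^2\le\eta^2\sigma_i^2\quad\text{for all } i\in[n],\ \sigma\in[\delta,1/\delta]^n. \tag{1}$$
Equivalently, its excess noise-prediction loss is at most $\eta^2$ in each pixel.

A query $(z,\sigma)$ is *admissible* if
$$\max_i\sigma_i\le\delta^{-\lambda}\min_i\sigma_i.$$
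Ordinary diffusion is the case $\lambda=0$.

### 3.2 The measurement threshold

Let $\mathcal P(n,\rho,\delta)$ be the class of priors with $\mathbb E\|X\|^2\le n$ for which some codebook $\mathcal C\subset\mathbb R^n$ satisfies
$$|\mathcal C|\le\delta^{-\rho n},\qquad \mathbb E\operatorname{dist}(X,\mathcal C)^2\le\delta^2n .$$

A *scheme* consists of a random matrix $A\in\mathbb R^{m\times n}$, independent of $X$, and a randomized decoder. The law of $A$ does not depend on $p$. The decoder receives $A$, $y=AX$ and $\delta$, and has access to $p$ only through admissible queries to a model. It *succeeds* if its output satisfies $\|\hat x-X\|\le\delta^\alpha\sqrt n$. The scheme is *resolution-free* if the law of $A$ does not depend on $\delta$.

**Theorem 1.** *For every $\varepsilon>0$ there are $C,\eta,\delta_0,n_0>0$ with the following property. For each $n\ge n_0$ there is a resolution-free scheme with*
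$$m\le(\Phi(\kappa)+\varepsilon)n$$
*that succeeds with probability at least $1-\varepsilon$ for every $\delta\le\delta_0$, every $p\in\mathcal P(n,\rho,\delta)$ and every $\eta$-accurate model. Its decoder makes at most $n\delta^{-C}$ queries, solves at most $C$ linear programs in $O(n)$ variables, and performs at most $n^2\delta^{-C}$ other arithmetic operations and random draws.*

The proof is in Appendices A.1–A.4.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c_0,\delta_*,n_0>0$ with the following property. Let $n\ge n_0$, and consider any scheme that makes at most $\delta^{-c_0n}$ queries.*

*(a) Suppose it is resolution-free and $m\le(\Phi(\kappa)-\varepsilon)n$. Then for every $\delta_0\le\delta_*$ there are $\delta\in[\delta_0^{1/c_0},\delta_0]$, a prior in $\mathcal P(n,\rho,\delta)$ and a model on which it fails with probability at least $c_0$.*

*(b) Suppose $m\le(\kappa-\varepsilon)n$. Then for every $\delta\le\delta_*$ there are a prior in $\mathcal P(n,\rho,\delta)$ and a model on which it fails with probability at least $1-\varepsilon$, even if $A$ depends on $\delta$.*

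*In both cases the model satisfies $|D_i-D_i^*|\le\delta^{c_0n}\sigma_i$ at every input.*

The proof is in Appendices A.5–A.7. Together the theorems give the exact rate.

**Corollary 1.** *Consider resolution-free schemes that make $\mathrm{poly}(n,1/\delta)$ queries and tolerate some constant error $\eta>0$. The infimum of the rates $m/n$ at which their worst-case failure probability can be made arbitrarily small, for all large $n$ and all small $\delta$, is $\Phi(\kappa)$.*

The formula has three regimes when $\rho<1-\alpha$. Speed ratios up to $\delta^{-\rho}$ give no saving. Between $\delta^{-\rho}$ and $\delta^{-(1-\alpha)}$, the rate strictly decreases as the ratio grows. Larger ratios bring no further gain.

For example, take $\rho=0.05$ and $\alpha=1/2$. The rate is $1$ for $\lambda\le0.05$, about $0.52$ for $\lambda=1/4$, and about $0.33$ for $\lambda\ge1/2$.

### 3.3 The sensing matrix

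The construction rests on an information budget. Over a range of noise levels of ratio $\delta^{-w}$, the signal carries at most as much information as $\kappa n$ unconstrained pixels. If a random fraction $s$ of the pixels is revealed one at a time, the average pixel therefore costs at most $\kappa/s$ of a measurement. By symmetry, so does a pixel that has not been revealed. Summing $\min(1,\kappa/s)$ over $s$ gives $\Phi(\kappa)$.

For $\kappa=1$ we measure every pixel, so assume $\kappa<1$. The construction uses integers $g_0<B$ and $b$, and small constants $h,\nu,\beta$, all fixed in Appendix A.4. Put $M=\lceil1/h+3\rceil^B$.

Use a uniformly random permutation to split the pixels into equal *groups* $G_1,\dots,G_B$, and each group into *blocks* of size $b$. The matrix has four kinds of rows, with all Gaussian entries independent.

1. **Direct rows.** Every pixel of $G_1,\dots,G_{g_0}$ is measured.
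2. **Block rows.** For $g_0\le g<B$, put $r_g=g_0/g$. Each block $S\subset G_{g+1}$ is measured by its own standard Gaussian matrix $A^S$ with $r_gb$ rows.
3. **Repair rows.** Each $G_g$ with $g>g_0$ is measured by a Gaussian matrix $H_g$ that permits sparse recovery at sparsity $\lceil\nu n/B\rceil$.
4. **Single-use rows.** For each of $M$ rounds and each $g>g_0$, the group $G_g$ is measured by one standard Gaussian test row, and by a matrix $F$ with $q=\lceil\beta n\rceil$ rows and $\mathcal N(0,1/q)$ entries.

### 3.4 The decoder

#### 3.4.1 The one-pixel sampler

A *context* is a noisy image together with its vector of noise levels. The one-pixel sampler lowers the level of pixel $i$ from $\tau$ to $\tau'$ while the other pixels stay frozen.

Let $\gamma_j=\tau^{-2}(1+a)^j$ with $\gamma_K=\tau'^{-2}$, where $K$ is the least integer for which $a\le\eta^2$. Start from the value $V_0$ of pixel $i$ in the context, and iterate
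$$\gamma_{j+1}V_{j+1}=\gamma_jV_j+a\gamma_jD_i+\sqrt{a\gamma_j}\,\zeta_j. \tag{2}$$
Here $D$ is evaluated on the context with pixel $i$ set to $V_j$ at level $\gamma_j^{-1/2}$. The output is $V_K$.

#### 3.4.2 Decoding rounds

The decoder keeps an estimate $\hat x$ and *levels* $u_{g_0+1}\ge\dots\ge u_B$ in $h\mathbb Z$. On the directly measured groups, $\hat x$ is exact and we define $u_g=u_B+w$. Write
$$\tau_g=\delta^{u_g},\qquad \Delta_g=u_g-u_{g+1},\qquad n_g=gn/B.$$
The intended invariant is
$$\|(\hat x-X)_{G_g}\|\le\delta^{u_g+h}\sqrt n\quad\text{for all }g. \tag{3}$$
Initially $\hat x_{G_g}=0$ and $u_g=-2h$ for $g>g_0$. While $u_B<\alpha$, the decoder performs the following round.

1. **Restore Gaussian noise.** For each $g>g_0$, use this round's $F$ to compute $v=F(X-\hat x)_{G_g}$ from the measurements, and set
$$Z_{G_g}(\tau_g)=\hat x_{G_g}+F^\top v+\big(\tau_g^2-\|v\|^2/q\big)_+^{1/2}\zeta. \tag{4}$$
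For $g\le g_0$, set $Z_{G_g}(\tau_g)=X_{G_g}+\tau_g\zeta$. Add independent Gaussian increments to obtain $Z_{G_g}(\tau_j)$ for all $j\ge g$.

2. **Form contexts.** For each $g_0\le g<B$, list $G_1\cup\dots\cup G_g$ in a fresh uniformly random order $i_1,\dots,i_{n_g}$. In the context $C_{g,t}$, the pixels $i_1,\dots,i_t$ are at level $\tau_g$. The other pixels of $G_1\cup\dots\cup G_{g+1}$ are at level $\tau_{g+1}$, and each later group $G_j$ is at level $\tau_j$.

3. **Propose.** For each $g$ with $\Delta_g\ge7h$ and each block $S\subset G_{g+1}$, draw $\lceil\delta^{-r_gb(\Delta_g-5h)}\rceil$ independent candidates. To draw one, choose $t\in\{0,\dots,n_g-1\}$ uniformly. Then run the one-pixel sampler from $C_{g,t}$ down to level $\tau_g$, separately for each $i\in S$. Keep the candidate $c$ that minimizes $\|A^S(c-X_S)\|$. Concatenating the blocks gives $\tilde x^g$.

4. **Repair.** Let $e^\sharp$ minimize $\|e\|_1$ subject to $H_{g+1}e=H_{g+1}(X_{G_{g+1}}-\tilde x^g)$. Put $x^g=\tilde x^g+e^\sharp$.

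5. **Test.** Apply this round's test row to $X_{G_{g+1}}-x^g$. Take the first $g$ for which the result has absolute value at most $\delta^{u_{g+1}+5h/2}\sqrt n$. Set $\hat x_{G_{g+1}}=x^g$ and increase $u_{g+1}$ by $h$. If no $g$ passes, stop.

The levels remain ordered. During a round they lie in $[u_B,u_B+w]\subset[-2h,1]$, so every query is admissible and has $\sigma\in[\delta,1/\delta]^n$. There are at most $M$ such level vectors, and none is visited twice.

## 4 Comparison with state-of-the-art

The table uses $k_0=\rho n/(1-\alpha)<n$ and omits $o(n)$ terms.

| Method | Signals | Measurements | Polynomial cost |
|---|---|---|---|
| Exhaustive search [6] | any codebook | $k_0$ | no |
| Spatial coupling [12] | i.i.d. pixels | information dimension | yes |
| Projected gradient [13] | any codebook | $O(\rho n\ln(1/\delta))$ | yes |
| Single-speed score (Theorem 2b) | all of $\mathcal P$ | $n$ necessary | yes |
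| Multi-speed score, $\lambda\ge1-\alpha$ (Corollary 1) | all of $\mathcal P$ | $k_0\ln(en/k_0)$ | yes |

Spatial coupling remains better for i.i.d. pixels. Theorem 2(a) shows that a resolution-free scheme must pay the additional logarithm to handle all priors through a black box.

The method of [13] reaches an error of order $\delta$, which is smaller than $\delta^\alpha$, but its measurement count exceeds $n$ as $\delta\to0$. Theorem 2(b) also holds for its projection oracle (Remark 2). Hence the gap to exhaustive search raised in [13] cannot be closed with that oracle as a black box.

The hardness result in [8] is conditional on one-way functions and concerns a given operator. Theorem 2 is unconditional and allows the operator to be designed, but it is a query bound.

Several ingredients come from earlier work:

- A directly measured seed that starts a decoding wave is the idea of spatial coupling [11, 12].
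- Formula (4) is a total-variation version of the fresh-matrix argument behind state evolution [15].
- Steps 3 and 4 follow the pattern of concatenated codes [16].
- Lemma 3 combines the chain rule in random order, as used in [18], with online-to-batch conversion [17].
- Lemma 5 is a form of the area theorem of coding theory [19].
- Random codebooks were used to hide information from score queries in [20].

## 5 Conclusions and future work

For high-resolution compressed sensing with a black-box prior and a resolution-free matrix, we have found the exact value of multi-speed diffusion. A speed ratio $\delta^{-\lambda}$ lowers the worst-case measurement rate from $1$ to $\Phi(\kappa)$, and no decoder with polynomially many queries does better.

The exponent $C$ in Theorem 1 is large, so the decoder is not intended for practical use. The results concern recovery with designed operators. They do not address posterior sampling, or conditional scores trained for a specific operator. For matrices tuned to one value of $\delta$, we have shown only that the threshold lies between $\kappa$ and $\Phi(\kappa)$. Closing that gap and treating $k=o(n)$ remain open.

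## A Proofs

We use two published results.

**I-MMSE identity [21].** If $U$ is real with finite variance, then
$$\tfrac{d}{d\gamma}I(U;\sqrt\gamma U+\zeta)=\tfrac12\,\mathbb E\operatorname{Var}(U\mid\sqrt\gamma U+\zeta).$$

**Stable sparse recovery [23, 24].** There is an absolute constant $C_1$ with the following property. Let $H$ be a standard Gaussian matrix with $d$ columns and $\lceil C_1s\ln(ed/s)\rceil$ rows. With probability tending to one as $s\to\infty$, for every $x\in\mathbb R^d$ every minimizer $x^\sharp$ of $\|x'\|_1$ subject to $Hx'=Hx$ satisfies
$$\|x^\sharp-x\|\le C_1s^{-1/2}\min_{x'\ s\text{-sparse}}\|x-x'\|_1. \tag{5}$$

Throughout, $\delta$ is small and $n$ is large in terms of the fixed constants. In A.1–A.4 we put $\kappa'=g_0/B$ and assume
$$w\in h\mathbb Z,\qquad (\rho+h)/\kappa'+7Bh\le w,\qquad B!\mid b,\qquad Bb\mid n. \tag{6}$$

### A.1 Restoring Gaussian noise

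**Lemma 1.** *Fix $x,\hat x\in\mathbb R^d$ and put $e=x-\hat x$. Let $F\in\mathbb R^{q\times d}$ have independent $\mathcal N(0,1/q)$ entries, let $v=Fe$, and let*
$$z=\hat x+F^\top v+(\tau^2-\|v\|^2/q)_+^{1/2}\zeta.$$
*Then the law of $z$ is within total variation $3t$ of $\mathcal N(x,\tau^2I)$, where $t=\|e\|/(\tau\sqrt q)$.*

*Proof.* We may assume $0<t\le1$. The variable $\chi=\|v\|^2/\|e\|^2$ has mean $1$ and variance $2/q$, and $\|v\|^2/q=\tau^2t^2\chi$.

Let $P$ project onto $e^\perp$. Then $F^\top v=\chi e+PF^\top v$. Since $FP$ is independent of $v$, the last term is $\mathcal N(0,\tau^2t^2\chi P)$ given $v$.

With probability at least $1-2t^2$ we have $t^2\chi\le1/2$. Given such a $v$, the component of $z-x$ in $e^\perp$ is exactly $\mathcal N(0,\tau^2P)$. The component along $e$ is an independent Gaussian with mean $\tau t\sqrt q(\chi-1)$ and variance $\tau^2(1-t^2\chi)$.

The KL divergence of this Gaussian from $\mathcal N(0,\tau^2)$ is at most $\frac12t^2[q(\chi-1)^2+\chi]$, whose expectation is $\frac32t^2$. Pinsker's and Jensen's inequalities bound the total variation by $t+2t^2\le3t$. ∎

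### A.2 The cost of predicting one pixel

Let $Z_i(\tau)=X_i+W_i(\tau^2)$, where the $W_i$ are independent Brownian motions, independent of $X$. For a context $C=(z,\sigma)$ define
$$\Gamma(C)=-\ln\int\exp\Big(-\sum_j\frac{(z_j-x_j)^2}{2\sigma_j^2}\Big)\,p(dx)\ \ge0.$$

Fix $\sigma\in[\delta,1/\delta]^n$ and a pixel $i$. Put $\tau=\sigma_i$, and take $\tau'\ge\delta$ with $2\le\tau/\tau'\le1/\delta$. Let $C$ be the context with values $Z_j(\sigma_j)$. Let $C'$ be obtained from it by replacing pixel $i$ with $V=Z_i(\tau')$ at level $\tau'$.

Given $C$, let $f$ be the density of $V$, and let $Q$ be the output law of the sampler (2). Let $J$ be the cell of the grid $\tau'\mathbb Z$ that contains $V$. Define the true and learned costs
$$\psi=-\ln(\tau'f(V)),\qquad \hat\psi=-\ln Q(J).$$

**Lemma 2.** *There are a standard Gaussian $\zeta$ and an absolute constant $C_2$ such that*

*(i) $0\le\psi\le\Gamma(C')-\Gamma(C)+1+\zeta^2/2$;*

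*(ii) $\mathbb E\,(\hat\psi-\min(\psi,\ell))_+\le5\eta^2\ell+C_2$ for an $\eta$-accurate model with $\eta\le1$.*

*Proof.* (i) Given $X$ and $C$, the variable $V$ is Gaussian with variance $\tau'^2(1-\tau'^2/\tau^2)\in[\frac34\tau'^2,\tau'^2]$. Hence $f\le1/\tau'$ and $\psi\ge0$.

Let $\varphi_{s}$ be the density of $\mathcal N(0,s)$, and write $C'=(z',\sigma')$. Bayes' rule gives
$$f(V)=\frac{p_{\sigma'}(z')}{p_\sigma(z)}\,\varphi_{\tau^2-\tau'^2}(z_i-V)=\frac{\tau}{\tau'}\,e^{\Gamma(C)-\Gamma(C')}\varphi_{\tau^2-\tau'^2}(z_i-V).$$
The upper bound follows with $\zeta=(z_i-V)/\sqrt{\tau^2-\tau'^2}$, because $\frac12\ln2\pi<1$.

(ii) Let $P$ be the law of $V$ given $C$. We first bound $\mathbb E\,\mathrm{KL}(P\|Q)$ by a standard argument (compare [22]).

By time inversion of Brownian motion, the variables $V_j=Z_i(\gamma_j^{-1/2})$ obey (2) with $X_i$ in place of $D_i$. Let $e_j\le1/\gamma_j$ be the minimum mean squared error of $X_i$ given $V_j$ and the other pixels of $C$. Step $j$ contributes
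$$\frac{a\gamma_j}{2}\mathbb E(X_i-D_i)^2-I(X_i;V_{j+1}\mid C,V_0,\dots,V_j)$$
to the divergence between the two chains. By (1), $\mathbb E(X_i-D_i)^2\le e_j+\eta^2/\gamma_j$. By the I-MMSE identity, the information term is at least $a\gamma_je_{j+1}/2$.

Summation by parts gives $\sum_j\gamma_j(e_j-e_{j+1})\le1+aK$. Also $aK\le2K\ln(1+a)\le4\ell$. Therefore
$$\mathbb E\,\mathrm{KL}(P\|Q)\le\tfrac a2(1+4\ell)+2\eta^2\ell\le5\eta^2\ell.$$

Let a bar denote spreading the mass of each grid cell uniformly over that cell. Then $\hat\psi-\psi=\ln\frac{dP}{d\bar Q}(V)$, and
$$\mathrm{KL}(P\|\bar Q)=\mathrm{KL}(P\|\bar P)+\mathrm{KL}(\bar P\|\bar Q)\le\mathrm{KL}(P\|\bar P)+\mathrm{KL}(P\|Q).$$
For a Gaussian $P$ with variance in $[\frac34\tau'^2,\tau'^2]$, the term $\mathrm{KL}(P\|\bar P)$ is bounded by an absolute constant. By joint convexity the same holds for mixtures of such Gaussians, and hence for our $P$. The negative part of a log-likelihood ratio has mean at most $1$. Thus $\mathbb E(\hat\psi-\psi)_+\le5\eta^2\ell+O(1)$.

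Finally,
$$\psi-\ell\le-\ln(\tau f(V))\le\ln\frac{\varphi_{\tau^2}(V-z_i)}{f(V)}+1+\frac{(V-z_i)^2}{2\tau^2}.$$
The ratio inside the logarithm has mean at most $1$, so $\mathbb E(\psi-\ell)_+\le3$. Adding the two bounds proves (ii). ∎

### A.3 Some group can always be improved

Fix a level vector that can occur at the start of a round. An *ideal round* replaces Step 1 with the exact values $Z_i(\tau)=X_i+W_i(\tau^2)$, where $W$ is independent of $X$ and of the sensing matrix.

For $\Delta_g>0$, let $\psi_{g,t}(i)$ and $\hat\psi_{g,t}(i)$ be the costs of lowering pixel $i$ from $\tau_{g+1}$ to $\tau_g$ in the context $C_{g,t}$. Lemma 2 applies conditionally on the partition and the orders. For a block $S\subset G_{g+1}$, put
$$L_g=\frac1{n_g}\sum_{t<n_g}\psi_{g,t}(i_{t+1}),\qquad \hat L_S=\frac1{b\,n_g}\sum_{t<n_g}\sum_{i\in S}\hat\psi_{g,t}(i).$$
Put $L_g=0$ if $\Delta_g=0$. Let $\mathcal E_g$ be the event $L_g\le r_g(\Delta_g-7h)\ell$. Since $L_g\ge0$, this event forces $\Delta_g\ge7h$.

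**Lemma 3.** *In an ideal round:*

*(i) some $\mathcal E_g$ occurs with probability at least $1-5B/(h\ell)$;*

*(ii) if $\Delta_g>0$, then $\mathbb E(\hat L_S-L_g)_+\le(5\eta^2+b^{-1/2})\ell+C_2$ for each block $S\subset G_{g+1}$.*

*Proof.* (i) We have $C_{g,n_g}=C_{g-1,0}$. The contexts for $g=B-1,\dots,g_0$ therefore form one chain, ending at $C^\dagger=C_{g_0,n_{g_0}}$. Lemma 2(i) telescopes along this chain and gives
$$\sum_gn_gL_g\le\Gamma(C^\dagger)+R,\qquad R\ge0,\quad \mathbb ER\le\tfrac32Bn.$$

Partition $\mathbb R^n$ into the Voronoi cells of $\mathcal C$, and let $\mathcal V$ be the cell containing $X$. Let $X'$ be an independent draw from $p$ conditioned on $\mathcal V$, so that $\mathbb E\|X-X'\|^2\le4\delta^2n$.

Restrict the integral defining $\Gamma$ to $\mathcal V$ and apply Jensen's inequality. Since all noise levels are at least $\delta$, this gives
$$\Gamma(C^\dagger)\le-\ln p(\mathcal V)+R',\qquad R'\ge0,\quad\mathbb ER'\le\tfrac12(n+4n).$$
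Moreover, $\mathbb E(-\ln p(\mathcal V)-\rho n\ell)_+\le\delta^{\rho n}\,\mathbb E[1/p(\mathcal V)]\le1$. Hence $\mathbb E(\sum_gn_gL_g-\rho n\ell)_+\le5Bn$.

By Markov's inequality, $\sum_gn_gL_g\le(\rho+h)n\ell$ with the stated probability. Now $n_g=\kappa'n/r_g$ and $\sum_g\Delta_g=w$, so (6) yields
$$\sum_{g=g_0}^{B-1}\Big(\Delta_g-\frac{L_g}{r_g\ell}\Big)\ge w-\frac{\rho+h}{\kappa'}\ge7Bh.$$
One of the terms is at least $7h$.

(ii) Put $\bar\psi_t=\min(\psi_{g,t},\ell)\in[0,\ell]$. Condition on $X$, $W$ and $G_{g+2},\dots,G_B$. This fixes $U=G_1\cup\dots\cup G_{g+1}$. The function $\bar\psi_t$ on $U_t=U\setminus\{i_1,\dots,i_t\}$ is then determined by $i_1,\dots,i_t$. Let $m_t$ be its average over $U_t$.

Given $i_1,\dots,i_t$, the block $S$ is a uniform $b$-subset of $U_t$. Hence the average of $\bar\psi_t$ over $S$ differs from $m_t$ by at most $\ell/(2\sqrt b)$ in $L^2$.

Likewise, $i_{t+1}$ is uniform on $U_t$. The variables $\bar\psi_t(i_{t+1})-m_t$ are therefore martingale differences, and their average has $L^2$ norm at most $\ell/(2\sqrt{n_g})\le\ell/(2\sqrt b)$. Since $\bar\psi_t\le\psi_{g,t}$,
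$$\mathbb E\Big(\frac1{b\,n_g}\sum_{t<n_g}\sum_{i\in S}\bar\psi_t(i)-L_g\Big)_+\le\frac{\ell}{\sqrt b}.$$
Lemma 2(ii) completes the proof. ∎

In the next lemma and in A.4, $o(1)$ denotes a quantity that tends to zero as $\delta\to0$ and $n\to\infty$, uniformly in the prior and the model.

**Lemma 4.** *An ideal round produces some $x^g$ with $\|x^g-X_{G_{g+1}}\|\le\delta^{u_{g+1}+3h}\sqrt n$, except with probability*
$$\frac{B(5\eta^2+b^{-1/2})}{\nu\kappa'h}+o(1).$$

*Proof.* Fix $g$ with $\Delta_g\ge7h$ and a block $S\subset G_{g+1}$, and put $r=r_gb\ge1$. Call the block *bad* if its selected candidate is farther than $\delta^{u_{g+1}+4h}$ from $X_S$.

Since $r_g\ge\kappa'$, Lemma 3(ii) gives $\hat L_S\le L_g+r_gh\ell$, except with probability $\frac{5\eta^2+b^{-1/2}}{\kappa'h}+o(1)$. Suppose that this inequality and $\mathcal E_g$ both hold. By Jensen's inequality, a candidate lies in the same grid cell as $Z_i(\tau_g)$ for all $i\in S$ with conditional probability
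$$\frac1{n_g}\sum_{t<n_g}\exp\Big(-\sum_{i\in S}\hat\psi_{g,t}(i)\Big)\ge e^{-b\hat L_S}\ge\delta^{r(\Delta_g-6h)}.$$
The list therefore contains such a candidate $c^*$, except with probability $\exp(-\delta^{-h})$.

This candidate satisfies $\|c^*-X_S\|\le\tau_g(\sqrt b+\|\zeta\|)$, where $\zeta=W_S(\tau_g^2)/\tau_g$. Since $b$ is constant, $\|A^S\|(\sqrt b+\|\zeta\|)\le\delta^{-h/2}$ with probability $1-o(1)$. Then $\|A^S(c^*-X_S)\|\le\delta^{u_g-h/2}$.

In an ideal round, $A^S$ is independent of $X$ and of the list. A candidate farther than $\delta^{u_{g+1}+4h}$ from $X_S$ thus has residual at most $\delta^{u_g-h/2}$ with probability at most $\delta^{r(\Delta_g-9h/2)}$. A union bound over the list gives $2\delta^{rh/2}=o(1)$. Consequently,
$$\mathbb P(\mathcal E_g,\ S\text{ is bad})\le\frac{5\eta^2+b^{-1/2}}{\kappa'h}+o(1).$$

By Markov's inequality, the probability that $\mathcal E_g$ holds and more than a fraction $\nu$ of the blocks are bad is at most $1/\nu$ times this bound. If at most that fraction is bad, (5) gives
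$$\|x^g-X_{G_{g+1}}\|\le C_1\sqrt{n/(B\nu)}\;\delta^{u_{g+1}+4h}\le\delta^{u_{g+1}+3h}\sqrt n.$$
Sum over $g$ and apply Lemma 3(i). ∎

### A.4 Proof of Theorem 1

Assume $\kappa<1$, so that $\kappa w=\rho$. Choose the constants in the following order.

1. Choose $g_0<B$ with $\kappa'>\kappa$ and $\Phi(\kappa')+1/B\le\Phi(\kappa)+\varepsilon/2$.
2. Choose $h$ as in (6). This fixes $M$.
3. Choose $\nu$ and $\beta$ so that the repair and single-use rows number at most $\varepsilon n/4$ for large $n$.
4. Choose a multiple $b$ of $B!$ and $\eta\le1$ so that $MB(5\eta^2+b^{-1/2})/(\nu\kappa'h)\le\varepsilon/2$.

The direct and block rows number
$$\frac nB\Big(g_0+\sum_{g=g_0}^{B-1}\frac{g_0}{g}\Big)\le n\big(\Phi(\kappa')+1/B\big).$$
Thus $m\le(\Phi(\kappa)+3\varepsilon/4)n$, and the law of the matrix does not depend on $\delta$.

Consider first the decoder that uses ideal rounds. Its proposals do not depend on $\hat x$, and it visits each level vector at most once. We may therefore draw independent noise and internal randomness for all level vectors in advance. By Lemma 4 and a union bound, every level vector yields a proposal of the stated accuracy, except with probability $\varepsilon/2+o(1)$.

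Each test row is independent of the proposal it tests. It rejects an error of at most $\delta^{u_{g+1}+3h}\sqrt n$ with probability at most $\delta^h$. It accepts an error above $\delta^{u_{g+1}+2h}\sqrt n$ with probability at most $\delta^{h/2}$. By Markov's inequality, (3) holds initially except with probability $\delta^{2h}$.

Outside these events, every round accepts a proposal and preserves (3). After at most $M$ rounds we have $u_B\ge\alpha$, and
$$\|\hat x-X\|\le\sqrt B\,\delta^{\alpha+h}\sqrt n\le\tfrac12\delta^\alpha\sqrt n.$$

In the real decoder, each $F$ is independent of everything before its use, and affects the run only through (4). While (3) holds, Lemma 1 applies with $t\le\delta^h/\sqrt\beta$. The real and ideal decoders can therefore be coupled at an additional cost of $3MB\delta^h/\sqrt\beta=o(1)$.

There are at most $M$ rounds and $2\delta^{-b}$ candidates per block. Each pixel of a candidate costs $O(\ell/\eta^2)$ queries. This gives the stated complexity.

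If $Bb\nmid n$, append fewer than $Bb$ pixels that are identically zero, for which the denoiser is known. The slack in the number of rows and in the error absorbs this change. ∎

**Remark 1 (measurement noise).** Orthonormalize the rows of $A$ and suppose that $y=AX+\delta\xi$. In law, this is a noiseless measurement of $X'=X+\delta\xi'$. The score of $X'$ at levels $\sigma_i$ is the score of $X$ at levels $(\sigma_i^2+\delta^2)^{1/2}$, which preserves accuracy and admissibility. The power and distortion bounds at most double, which changes only constants in the proof. Theorem 1 therefore also holds with this noise.

### A.5 Every short matrix has a weak set

The symbols in A.5–A.7 are independent of those in A.1–A.4. Replacing $A$ by an orthonormal basis of its row space does not change the information in $y$, so we assume that its rows are orthonormal.

Fix an integer $B$ and $\mu\in(0,1]$, and put $\theta=\alpha\rho\mu/(20B)$. Split $[n]$ deterministically into groups $G_1,\dots,G_B$ whose sizes differ by at most one.

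Let $A_T$ consist of the columns in $T$, and let $\operatorname{rk}_\tau(T)$ count its singular values above $\tau$. This count is nondecreasing in $T$ and nonincreasing in $\tau$. For a nonempty union of groups $T$ and a group $G_j\subset T$, put
$$k_j=\operatorname{rk}_\delta(T)-\operatorname{rk}_{\delta^\theta}(T\setminus G_j)\ge0.$$
Call $T$ *weak at $\delta$* if
$$\sum_{G_j\subset T}k_j\le\min(\kappa n,|T|)-\mu n.$$

**Lemma 5.** *Let $\mu=B^{-2}$, $n\ge2B^2$ and $m<(\Phi(\kappa)-3/B)n$. Let $\delta_0\in(0,1)$, $J=\lceil2^B/\theta\rceil$ and $\delta_i=\delta_0^{\theta^{-i}}$. Then some $T$ is weak at one of $\delta_1,\dots,\delta_J$.*

*Proof.* We have $\delta_i^\theta=\delta_{i-1}$. The sum of $\operatorname{rk}_{\delta_i}(T)$ over all unions of groups is nondecreasing in $i$ and is at most $2^Bn$. Hence for some $\delta=\delta_i$ with $1\le i\le J$,
$$\operatorname{rk}_\delta(T)-\operatorname{rk}_{\delta^\theta}(T)\le\theta n\quad\text{for every union of groups }T.$$

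Suppose that no $T$ is weak at this $\delta$. Then every union $T$ of $t$ groups contains a group $G_j$ with
$$\operatorname{rk}_\delta(T)-\operatorname{rk}_\delta(T\setminus G_j)\ge\frac nB\min\Big(1,\frac{\kappa B}{t}\Big)-1-\frac{\mu n}{t}-\theta n.$$
Starting from $[n]$, remove such a group repeatedly and add the inequalities. Since $\frac1B\sum_{t=1}^B\min(1,\kappa B/t)\ge\Phi(\kappa)-1/B$, we obtain
$$m\ge n\big(\Phi(\kappa)-1/B-\mu(1+\ln B)-B\theta\big)-B\ge n(\Phi(\kappa)-3/B).$$
This contradicts the hypothesis. ∎

### A.6 A weak set hides a codeword

Fix $T$ and $\delta$, and put $a=\delta^{\alpha-4\theta}\le1$ and $N=\lfloor\delta^{-\rho n}\rfloor$. Draw $c^1,\dots,c^N$ independently and uniformly from the cube $[-\frac12,\frac12]^T$, extended by zero outside $T$. The prior
$$p=\frac1N\sum_{j=1}^N\mathcal N(ac^j,\delta^2I)$$
belongs to $\mathcal P(n,\rho,\delta)$.

When averaging over the codebook, we may assume by symmetry that $X=ac+\delta\xi$ with $c=c^1$. Then $y=aA_Tc+\delta\xi'$ with $\xi'$ standard Gaussian. Say that $\pi\in\mathbb R^T$ *locates* pixel $i$ if $|\pi_i-c_i|\le\delta^{3\theta}$.

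**Lemma 6.** *Fix $A$ for which $T$ is weak at $\delta$. Let $\pi$ be a function of $y$ and of randomness independent of $(c,\xi)$. Except with probability $(6e)^n\delta^{\theta^2n}$, the vector $\pi$ locates at most*
$$\min(\kappa n,|T|)-\mu n/2 \tag{7}$$
*pixels.*

*Proof.* The uniform density on the cube is at most $3^n$ times the standard Gaussian density on $\mathbb R^T$. At the cost of this factor, we may take $c$ to be standard Gaussian. Its conditional covariance given $y$ is then
$$\Sigma=(I+a^2\delta^{-2}A_T^\top A_T)^{-1}\succeq\tfrac12P_{\mathcal K}.$$
Here $P_{\mathcal K}$ projects onto the span $\mathcal K$ of the eigenvectors of $A_T^\top A_T$ with eigenvalue at most $\delta^2$. We have $\dim\mathcal K=|T|-\operatorname{rk}_\delta(T)$.

Let $S\subset G_j\subset T$. Let $\mathcal K'\subset\mathcal K$ be spanned by the right singular vectors of the map $v\mapsto v_S$ on $\mathcal K$ whose singular values are at most $\delta^{2\theta}$. For $v\in\mathcal K'$,
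$$\|A_{T\setminus S}\,v_{T\setminus S}\|\le(\delta+\delta^{2\theta})\|v\|\le\delta^\theta\|v_{T\setminus S}\|.$$
The map $v\mapsto v_{T\setminus S}$ is injective on $\mathcal K'$. The min–max principle therefore gives
$$\dim\mathcal K'\le|T|-|S|-\operatorname{rk}_{\delta^\theta}(T\setminus G_j).$$
It follows that $\Sigma_{SS}$ has at least $\dim\mathcal K-\dim\mathcal K'\ge|S|-k_j$ eigenvalues above $\delta^{4\theta}/2$.

If $|S|\ge k_j+\theta n$, the probability that $\pi$ locates all of $S$ is at most
$$e^{n/2}\,\mathbb E\exp\Big(-\frac{\|c_S-\pi_S\|^2}{2\delta^{6\theta}}\Big)\le e^{n/2}\det(I+\delta^{-6\theta}\Sigma_{SS})^{-1/2}\le e^n\delta^{\theta^2n}.$$
Take a union bound over the at most $2^n$ sets $S$. Outside the resulting event, at most $\sum_jk_j+B\theta n$ pixels are located. Since $B\theta\le\mu/2$, this is at most (7). ∎

For a query $(z,\sigma)$, put $s_i^2=\sigma_i^2+\delta^2$ and $q_i=a^2/s_i^2$. The posterior weight of $c^j$ is proportional to $e^{-E(c^j)}$, where
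$$E(x)=\sum_{i\in T}E_i(x_i),\qquad E_i(t)=\tfrac12q_i(t-z_i/a)^2.$$
If $\bar c$ is the weighted mean of the codewords, then
$$D_i^*=(\delta^2z_i+\sigma_i^2a\bar c_i)/s_i^2. \tag{8}$$
Let $\pi(z)$ be the projection of $z_T/a$ onto the cube.

Call the codebook *regular* if the following two conditions hold.

- $\prod_{i\in T}(\frac12-|c_i|)\ge\delta^{\theta n}$.
- Every axis-parallel box in the cube of volume at least $2^{-n}\delta^{(\rho-2\theta)n}$ contains at least $e^{n/2}\delta^{-\theta n}$ of $c^2,\dots,c^N$.

From now on, $o(1)$ tends to zero as $n\to\infty$, uniformly over sufficiently small $\delta$.

**Lemma 7.** *The codebook is regular with probability $1-o(1)$. If it is regular, the query is admissible, and $\pi(z)$ locates at most the number of pixels in (7), then $c$ has posterior weight at most $\delta^{\theta n}$.*

*Proof.* Since $\mathbb E(\frac12-|c_i|)^{-1/2}=2\sqrt2$, the first regularity condition fails with probability at most $(2\sqrt2\,\delta^{\theta/2})^n$.

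Every box in the second condition contains a dyadic box of volume at least $v=8^{-n}\delta^{(\rho-2\theta)n}$. There are at most $(2/v)^n=e^{O(n^2\ell)}$ such dyadic boxes. By Chernoff's bound, each contains at least $(N-1)v/2\ge e^{n/2}\delta^{-\theta n}$ of the other codewords, except with probability $\exp(-\delta^{-\theta n}/4)$. A union bound proves the first claim.

For the second claim we construct a large box of competitors. Write $\pi=\pi(z)$, $d_i=|c_i-\pi_i|$ and $t_0=\delta^{w+4\theta}$. For $t\in[-\frac12,\frac12]$,
$$E_i(t)=E_i(\pi_i)+\tfrac12q_i(t-\pi_i)^2+q_i\,|\pi_i-z_i/a|\,|t-\pi_i|.$$
Choose an interval $I_i\subset[-\frac12,\frac12]$ for each $i\in T$ as follows.

- If $\pi_i=z_i/a$ and $d_i<t_0$, take an interval of length $t_0$ with endpoint $\pi_i$. On it, $E_i\le E_i(c_i)+q_it_0^2/2$.
- Otherwise, take the segment from $\pi_i$ to $(\pi_i+c_i)/2$. On it, $E_i\le E_i(c_i)-\frac38q_id_i^2$.

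An unlocated pixel falls in the second case and has $|I_i|\ge\delta^{3\theta}/2$. A located pixel has $|I_i|\ge t_0(\frac12-|c_i|)/2$, because $\pi_i\ne z_i/a$ implies $\pi_i=\pm\frac12$.

At most $(\kappa-\mu/2)n$ pixels are located, and $w(\kappa-\mu/2)\le\rho(1-\mu/2)\le\rho-10\theta$. The box $\prod_iI_i$ therefore has volume at least
$$2^{-n}\,\delta^{3\theta n}\,\delta^{\theta n}\,\delta^{(\rho-10\theta+4\theta)n}=2^{-n}\delta^{(\rho-2\theta)n}.$$

We claim that $E\le E(c)+n/2$ on this box. If $w=1-\alpha$, then $q_it_0^2\le a^2\delta^{-2}t_0^2=1$, and the claim follows. If $w=\lambda$, admissibility gives $q_{\max}t_0^2\le q_{\min}\delta^{8\theta}$. At least $\mu n/2$ pixels are unlocated, so on the box
$$E-E(c)\le nq_{\min}\Big(\tfrac12\delta^{8\theta}-\tfrac3{16}\mu\delta^{6\theta}\Big)<0. \tag{9}$$

By regularity, at least $e^{n/2}\delta^{-\theta n}$ other codewords each have at least $e^{-n/2}$ times the weight of $c$. This proves the bound. ∎

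**Lemma 8.** *Fix $T$ and a small $\delta$. Consider a scheme that makes at most $Q=\delta^{-\theta^2n/4}$ queries. There are a prior in $\mathcal P(n,\rho,\delta)$ and a model with $|D_i-D_i^*|\le\sigma_i/Q$ everywhere, on which the scheme fails with probability at least*
$$\mathbb P(T\text{ is weak at }\delta)-o(1).$$

*Proof.* Put $\eta'=\delta/Q$. The energy $E(x)$ is continuous in the query, uniformly over $x$ in the cube. The admissible queries can therefore be split into countably many Borel cells on which $\bar c$ varies by at most $\eta'$ in the sup norm, for every codebook. Fix a representative in each cell.

For each cell, draw an independent uniform vector in $[-\eta',\eta']^n$. The model answers by (8), with $\bar c$ replaced by its value at the representative plus this vector. Inadmissible queries are answered exactly. Since $\sigma_i^2/s_i^2\le\sigma_i/(2\delta)$, the error in pixel $i$ is at most $\sigma_i\eta'/\delta=\sigma_i/Q$.

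Condition on a matrix $A$ for which $T$ is weak. Define a *simulated run* that receives the same $y$, but whose model is built from $c^2,\dots,c^N$ alone. Its queries and output are functions of $y$ and of randomness independent of $(c,\xi)$.

Apply Lemma 6 to $\pi(z)$ for the representative of each queried cell, and to $\hat x_T/a$ for the output. The total exceptional probability is at most $(Q+1)(6e)^n\delta^{\theta^2n}=o(1)$. Also $\|\xi\|\le2\sqrt n$ with probability $1-o(1)$. Outside these events,
$$\|\hat x-X\|\ge a\delta^{3\theta}\sqrt{\mu n/2}-2\delta\sqrt n>\delta^\alpha\sqrt n,$$
so the simulated run fails.

By Lemma 7, outside a further event of probability $o(1)$, adding $c$ to the codebook changes $\bar c$ by at most $\delta^{\theta n}$ in the sup norm at every queried representative. At the first visit to a cell, the real and simulated answers are then within total variation $n\delta^{\theta n}/\eta'$. Later visits reveal nothing new. The two runs can thus be coupled to agree, except with probability
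$$o(1)+Qn\delta^{\theta n}/\eta'=o(1)+n\delta^{\theta n-\theta^2n/2-1}=o(1).$$

This proves the bound on average over the codebook and the perturbations. Some fixed choice of both attains it. ∎

### A.7 Proof of Theorem 2

(a) Take $B>3/\varepsilon$ and $\mu=B^{-2}$. By Lemma 5, every realization of $A$ has a weak pair $(T,\delta_i)$ among at most $2^BJ$ possibilities. The law of $A$ does not depend on $\delta$, so one fixed pair is weak with probability at least $1/(2^BJ)$. Apply Lemma 8 to that pair. The claim holds for any
$$c_0\le\min\{\theta^2/4,\ \theta^J,\ 1/(2^{B+1}J)\}.$$

(b) Take $B=1$, $\mu=\varepsilon$ and $T=[n]$. Then $k_1=\operatorname{rk}_\delta([n])\le m\le(\kappa-\varepsilon)n$, so $T$ is weak at every $\delta$ for every $A$. Lemma 8 gives failure probability $1-o(1)$, provided $c_0\le\theta^2/4$ for this choice of $\theta$.

Taking the smaller values of $c_0$ and $\delta_*$, and the larger value of $n_0$, proves the theorem. ∎

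**Remark 2 (projection oracles).** For $\lambda=0$, part (b) also holds if each query returns the exact nearest point of $\{ac^1,\dots,ac^N\}$. Such a query minimizes $E$ with all $q_i$ equal. Outside the exceptional events above, (9) shows that another codeword is strictly closer than $ac$. The real and simulated runs therefore receive identical answers.
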